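# On the limits of transferring upper bounds from MESP to 0/1 D-Opt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponte, Fampa and Lee showed that every upper bound for maximum-entropy sampling induces one for 0/1 D-optimality. We ask when an induced bound can beat the natural bound. We consider all relaxations that extend to concave functions of a Hermitian matrix and remain valid on every complex subspace. This class contains the spectral, factorization, linx and NLP-Id bounds, but not the BQP bound. If an optimal solution $y$ of the natural relaxation satisfies $\sum_i\min\{y_i,1-y_i\}\ge m$, where $m$ is the number of factors, then no member of the class improves on the natural bound. Here $m$ cannot be replaced by $m-1$. When arbitrary diagonal scaling is also allowed, we find the best bound exactly for pure instances with equal leverage scores. For pure Gaussian instances that select $s$ of $n$ points, with $m$, $s$ and $n-s$ proportional to $n$, we show that $m+s=n$ is the asymptotic threshold between no improvement and an improvement of order $n$.

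## 1 Introduction

The maximum-entropy sampling problem (MESP) asks for a principal submatrix of given order, with greatest determinant, in a covariance matrix. The 0/1 D-optimality problem (0/1 D-Opt) asks for $s$ of $n$ design points in $\mathbb R^m$ whose information matrix has greatest determinant. Ponte, Fampa and Lee [16] proved that the two problems are equivalent, which makes the many upper bounds for MESP available for 0/1 D-Opt. Yet in their experiments on Gaussian designs, the plain continuous relaxation (the "natural bound") was among the best, and the usually strong linx bound was among the worst. We prove lower bounds that limit what this transfer can achieve, for most known relaxations and for any future relaxation of the same kind.

**Brief literature review.** See [7] for the basic MESP bounds, [11] for the augmented factorization bound, and [15] for computational work on 0/1 D-Opt. Bounds can be strengthened by mixing [3], generalized scaling [4] and double scaling [19].

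The closest results are in [16]. There, the induced NLP-Id bound is shown to equal the natural bound when the design matrix has rank less than $n$. For pure instances with all leverage scores below $1/2$, NLP-Tr is shown to reduce to NLP-Id. The linear system behind the latter result, which we also use, appears earlier in [18]. Since then, [1] has analyzed the scalar parameter of NLP-Id, and [19] has proved that scaled linx dominates the average of the factorization bound and its complement. These results compare particular bounds. We know of no result showing that the natural bound is best possible in a class containing linx and factorization.

Our main tool is a matrix decomposition in the spirit of the rank-one decompositions of [20, 10]. Its proof turns second-order optimality into a global inequality, an idea familiar from low-rank semidefinite programming [2].

**Organization and contributions.** In §2, we define *subspace relaxations*. Five of the six basic MESP bounds in [16] are, or are dominated by, diagonally scaled subspace relaxations.

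In §3, we prove the decomposition theorem and apply it to arbitrary instances, without diagonal scaling. Let $y$ be optimal for the natural relaxation, let $T$ index its fractional components, and let $k$ be the rank of the design points indexed by $T$. No subspace relaxation beats the natural bound if
$$\textstyle\sum_{i\in T}\min\{y_i,1-y_i\}\ge k.$$
Conversely, if $y$ is the unique optimum and $\min\{\sum_{i\in T}y_i,\sum_{i\in T}(1-y_i)\}<k$, then some subspace relaxation does beat it. For MESP, we obtain a condition for the optimality of NLP-Id that weakens as the multiplicity of the greatest eigenvalue grows.

In §4, we allow all two-sided diagonal scalings and consider pure instances. We determine the best bound when the leverage scores are equal, and we prove the threshold $m+s=n$ for Gaussian instances of proportional dimensions. Two small examples show that the result of §3 does not extend unconditionally to diagonal scaling, and that BQP lies outside the class.

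**Notation.** We write $\mathbf e$ for an all-one vector, $\circ$ for the Hadamard product, and $\operatorname{ldet}$ for the log-determinant. The $i$-th greatest eigenvalue of $X$ is $\lambda_i(X)$, and $\|X\|$ is the spectral norm. An *isometry* is a complex matrix $V$ with $V^*V=I$. All projections are orthogonal and may be complex. For an integer $0<t<n$, let
$$\mathbb X_t:=\{x\in[0,1]^n:\mathbf e^\top x=t\},\qquad \mathbb F_t:=\{X\in\mathbb C^{n\times n}:0\preceq X\preceq I,\ \operatorname{Tr}X=t\}.$$
The set $\mathbb F_t$ is the convex hull of the rank-$t$ projections. We put $\operatorname{fr}(x):=\sum_i\min\{x_i,1-x_i\}$.

## 2 On subspace relaxations for MESP and 0/1 D-Opt

**MESP.** For a real positive-semidefinite $C$ of order $n$ and rank at least $t$, let
$$z_{\rm MESP}(C,t):=\max\{\operatorname{ldet}C_{S,S}:|S|=t\}.$$
For $K=I-UU^\top\succeq0$ and $0\preceq X\preceq I$, define
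$$\nu_K(X):=\operatorname{ldet}(I-U^\top XU)=\operatorname{ldet}\big(I-X^{1/2}(I-K)X^{1/2}\big).$$
This function is concave and nonincreasing in $X$, and nondecreasing in $K$. With $\lambda_1:=\lambda_1(C)$, the bound $z_{\text{NLP-Id}}$ is the maximum of $\nu_{C/\lambda_1}(\operatorname{Diag}x)+t\log\lambda_1$ over $\mathbb X_t$.

**0/1 D-Opt.** For $A\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{q\times m}$, the instance D-Opt$(A,B,s)$ maximizes
$$\operatorname{ldet}(A^\top\operatorname{Diag}(y)A+B^\top B)$$
over the 0/1 points of $\mathbb X_s$. We assume that the optimal value is finite. The instance is *pure* if $B=0$. The *natural bound* $\mathfrak z_{\mathcal N}$ is the maximum over all of $\mathbb X_s$. Put
$$t:=n-s,\quad U:=A(A^\top A+B^\top B)^{-1/2},\quad C:=I-UU^\top,\quad c_0:=\operatorname{ldet}(A^\top A+B^\top B).$$
Then
$$\operatorname{ldet}(A^\top\operatorname{Diag}(y)A+B^\top B)=\nu_C(\operatorname{Diag}(\mathbf e-y))+c_0. \tag{1}$$
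The map $\mathcal M$ of [16] sends the instance to MESP$(C,t)$. Adding $c_0$ to an upper bound for MESP$(C,t)$ gives an *$\mathcal M$-induced* upper bound for D-Opt$(A,B,s)$.

**Definition 1.** A *subspace relaxation* for $K\in\mathbb C^{n\times n}$ is a concave function $\varphi:\mathbb F_t\to\mathbb R\cup\{-\infty\}$ such that
$$\varphi(VV^*)\ge\log|\det(V^*KV)|\quad\text{for every isometry }V\in\mathbb C^{n\times t}.$$
For $K=C$, it gives the upper bound $\sup_{x\in\mathbb X_t}\varphi(\operatorname{Diag}x)$ for MESP$(C,t)$. For $K=D_1CD_2$, with $D_1,D_2$ positive diagonal, it gives a *scaled* subspace relaxation, whose objective is $\varphi(\operatorname{Diag}x)-\sum_ix_i\log(D_1D_2)_{ii}$.

**Proposition 2.**

(i) The spectral, factorization, augmented factorization, linx (for any scalar $\gamma>0$) and NLP-Id bounds come from subspace relaxations for $C$. So do their complementary bounds when $C\succ0$.

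(ii) Double-scaled linx, and the diagonal bound when $\operatorname{diag}C>0$, come from scaled subspace relaxations.

(iii) The objectives of NLP-Di and NLP-Tr are pointwise at least that of a scaled subspace relaxation.

*Proof.* (i) For the spectral bound, take the constant $\sum_{i\le t}\log\lambda_i(C)$ and use interlacing. For NLP-Id, note that $\nu_K(VV^*)=\operatorname{ldet}(V^*KV)$.

For the factorization bounds, take $\Gamma_t(F^\top XF)$ and $\Gamma_t^+(G^\top XG)$, in the notation of [16, §3.1]. Both are concave symmetric functions of eigenvalues [12, 11], so both are concave on Hermitian matrices. At $X=VV^*$, both equal $\operatorname{ldet}(V^*CV)$.

For linx, take
$$\tfrac12\operatorname{ldet}(\gamma KXK^*+I-X)-\tfrac t2\log\gamma .$$
Let $(V\ V_\perp)$ be unitary. At $X=VV^*$, the matrix above is $MM^*$ with $M=(\sqrt\gamma KV\ \ V_\perp)$, and $|\det M|=\gamma^{t/2}|\det(V^*KV)|$.

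Complementation replaces $X$ by $I-X$. It preserves validity by Jacobi's identity $\det(V^*KV)=\det(K)\det(V_\perp^*K^{-1}V_\perp)$.

(ii) Double-scaled linx is the linx function above with $K=D_1CD_2$. For the diagonal bound, scale $C$ to a correlation matrix $K$ and take $\varphi(X)=\operatorname{Tr}(KX)-t$.

(iii) The NLP bound has parameters $D=\operatorname{Diag}(d)\succeq C$ and $\gamma>0$. Its exponents are $p_i=1$ if $\gamma d_i\le1$, and otherwise $p_i>1$ with $p_i-\sqrt{p_i}=\log(\gamma d_i)$. With $K:=D^{-1/2}CD^{-1/2}$, its objective can be written as
$$\textstyle\nu_K(\operatorname{Diag}\xi)+\sum_ix_i\log d_i,\qquad \xi_i:=x_i^{p_i}(\gamma d_i)^{1-x_i}.$$
In both cases $p_i-1\ge\log(\gamma d_i)$. Since $x_i^{p_i-1}\le\exp(-(p_i-1)(1-x_i))$, we get $\xi\le x$. Hence $\nu_K(\operatorname{Diag}\xi)\ge\nu_K(\operatorname{Diag}x)$. ∎

A *decomposition* of $X\in\mathbb F_t$ is a finitely supported random isometry $V\in\mathbb C^{n\times t}$ with $\mathbb E\,VV^*=X$. We will also use compactly supported distributions. By Carathéodory's theorem, these can be made finite while keeping the means of finitely many continuous functions. Define
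$$\Psi(K,X):=\sup\{\mathbb E\log|\det(V^*KV)|:V\text{ is a decomposition of }X\}.$$
Then $\Psi(K,\cdot)$ is a subspace relaxation for $K$, and by Jensen's inequality it is the least one. Let
$$z_{\rm sub}:=\sup_{x\in\mathbb X_t}\Psi(C,\operatorname{Diag}x),$$
$$z_{\rm scal}:=\sup_{x\in\mathbb X_t}\ \inf_{D_1,D_2}\Big(\Psi(D_1CD_2,\operatorname{Diag}x)-\sum_ix_i\log(D_1D_2)_{ii}\Big).$$
Every bound obtained from subspace relaxations for $C$, including mixtures and pointwise minima, is at least $z_{\rm sub}$. For scaled relaxations the same holds with $z_{\rm scal}$, even if the scaling depends on $x$. We have $z_{\rm MESP}\le z_{\rm scal}\le z_{\rm sub}\le z_{\text{NLP-Id}}$. For instances produced by $\mathcal M$, (1) also gives
$$z_{\rm sub}+c_0\le\mathfrak z_{\mathcal N}. \tag{2}$$

## 3 Comparing subspace relaxations with the natural bound

### 3.1 Decomposing into projections with a fixed compression

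We first recall a standard way to build projections with a given compression (see [9]). Let $m\le\min\{s,n-s\}$, let $(U\ F)$ be unitary with $U\in\mathbb C^{n\times m}$, and let $0\preceq W\preceq I_m$. Choose an isometry $O\in\mathbb C^{(n-m)\times m}$ and a rank-$(s-m)$ projection $P'$ on $\mathbb C^{n-m}$ with $P'O=0$. Then
$$P:=GG^*+FP'F^*,\qquad G:=UW^{1/2}+FO(I-W)^{1/2}, \tag{3}$$
is a rank-$s$ projection, with blocks
$$U^*PU=W,\qquad F^*PU=O(I-W)^{1/2}W^{1/2},\qquad F^*PF=O(I-W)O^*+P'. \tag{4}$$

**Theorem 3.** Let $Y\in\mathbb F_s$, and let $U$ be a matrix with $n$ rows and rank $m\le\operatorname{fr}(\lambda(Y))$. Then $Y$ is a convex combination of rank-$s$ projections $P$ that all satisfy $U^*PU=U^*YU$.

*Proof.* We may assume that $m\ge1$ and that $U$ is an $n\times m$ isometry. Put $t:=n-s$ and $W:=U^*YU$. Note that $m\le\operatorname{fr}(\lambda(Y))\le\min\{s,t\}$.

By concavity of $\operatorname{fr}$, the matrices $(1-\epsilon)Y+\epsilon(s/n)I$ also satisfy the hypothesis. By Carathéodory's theorem and compactness, the conclusion passes to the limit $\epsilon\to0$. So we may assume that $0\prec W\prec I$.

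Let $\mathbb P$ be the set of rank-$s$ projections with $U^*PU=W$. It is compact, and it is nonempty by (3). Fix a Hermitian $Z$, and let $P$ maximize $\operatorname{Tr}(ZP)$ over $\mathbb P$. By separation, it suffices to show that $\operatorname{Tr}(ZP)\ge\operatorname{Tr}(ZY)$.

*Optimality conditions.* For matrices $E$ with $E=(I-P)EP$, consider the projections
$$\exp(E-E^*)\,P\,\exp(E^*-E)=P+(E+E^*)+(EE^*-E^*E)+O(\|E\|^3).$$
The constraint has derivative $E\mapsto U^*(E+E^*)U$. This maps onto the Hermitian matrices, because $E=(I-P)U(I-W)^{-1}MW^{-1}U^*P$ gives $U^*EU=M$ for any $M$.

The first- and second-order necessary conditions therefore apply. They give a Hermitian $\Lambda$ such that $Z':=Z+U\Lambda U^*$ satisfies $\operatorname{Tr}(Z'(E+E^*))=0$ for all such $E$, and
$$\operatorname{Tr}(Z'EE^*)\le\operatorname{Tr}(Z'E^*E)\quad\text{whenever }U^*(E+E^*)U=0. \tag{5}$$
The first condition says that $Z'$ commutes with $P$. Let $a_1\le\dots\le a_s$ be the eigenvalues of $Z'$ on the range of $P$, and let $b_1\ge\dots\ge b_t$ be those on its kernel.

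*Rank-one directions.* Suppose that $s>m$. The span of the eigenvectors for $a_1,\dots,a_{m+1}$ contains a unit vector $v$ with $U^*v=0$. Let $w\in\ker P$ be a unit eigenvector for $b_1$, and apply (5) to $E=wv^*$. Together with the symmetric argument, this gives
$$b_1\le a_{m+1}\ \text{ if }s>m,\qquad b_{m+1}\le a_1\ \text{ if }t>m. \tag{6}$$

*A rank-$m$ direction.* Let the isometries $V_a$ and $V_b$ hold the eigenvectors for $a_1,\dots,a_m$ and $b_1,\dots,b_m$. Put $U_a:=V_a^*U$ and $U_b:=V_b^*U$.

There is a unitary $\Theta$ for which $U_b^*\Theta U_a$ is Hermitian. Indeed, if $U_b$ is invertible, polar decomposition gives $\Theta$ with $S:=\Theta U_aU_b^{-1}\succeq0$, and then $U_b^*\Theta U_a=U_b^*SU_b$. The singular case follows by compactness of the unitary group.

For $E:=\mathrm iV_b\Theta V_a^*$, the matrix $U^*EU$ is skew-Hermitian. Also $EE^*=V_bV_b^*$ and $E^*E=V_aV_a^*$. So (5) gives
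$$\textstyle\sum_{i\le m}b_i\le\sum_{i\le m}a_i. \tag{7}$$

*Conclusion.* Because $\min\{\lambda,1-\lambda\}=\lambda-2(\lambda-\frac12)_+$, the hypothesis reads $\sum_i(\lambda_i(Y)-\frac12)_+\le(s-m)/2$. Hence, for every $k$,
$$\textstyle\sum_{i\le k}\lambda_i(Y)\le\min\{k,\ (k+s-m)/2,\ s\}.$$
So $\lambda(Y)$ is majorized by the vector with $s-m$ ones, $2m$ halves and $t-m$ zeros.

By (6), the $s-m$ greatest eigenvalues of $Z'$ are $a_{m+1},\dots,a_s$. The next $2m$ are $a_1,\dots,a_m,b_1,\dots,b_m$, in some order. The inequality $\operatorname{Tr}(Z'Y)\le\lambda(Z')^\top\lambda(Y)$, the majorization, and (7) now give
$$\operatorname{Tr}(Z'Y)\le\sum_{i>m}a_i+\frac12\sum_{i\le m}(a_i+b_i)\le\sum_{i\le s}a_i=\operatorname{Tr}(Z'P).$$
Finally, $\operatorname{Tr}(Z(P-Y))=\operatorname{Tr}(Z'(P-Y))$, because $U^*(P-Y)U=0$. ∎

### 3.2 Natural and NLP-Id bounds

**Theorem 4.** Let $K=I-UU^\top\succeq0$, $x\in\mathbb X_t$ and $X:=\operatorname{Diag}x$. Let $T:=\{i:0<x_i<1\}$ and $k:=\operatorname{rank}(U_{T\cdot})$.

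(i) If $\operatorname{fr}(x)\ge k$, then $\Psi(K,X)=\nu_K(X)$.

(ii) If $\min\{\sum_{i\in T}x_i,\sum_{i\in T}(1-x_i)\}<k$ and $\nu_K(X)$ is finite, then $\Psi(K,X)<\nu_K(X)$.

*Proof.* (i) We have $\Psi(K,X)\le\nu_K(X)$, since $\nu_K$ is a subspace relaxation. Equality is clear if $T$ is empty. Otherwise, apply Theorem 3 to $X_{T,T}$ and $U_{T\cdot}$, and extend each projection by the 0/1 entries of $x$. This gives a decomposition $V$ of $X$ with $U^\top VV^*U=U^\top XU$ for every outcome. So $\operatorname{ldet}(V^*KV)=\nu_K(X)$ for every outcome.

(ii) Let $V$ be any decomposition of $X$, and put $Q:=VV^*$. The function $\operatorname{ldet}$ is 1-strongly concave in the Frobenius norm on $\{M:0\prec M\preceq I\}$. Therefore
$$\mathbb E\operatorname{ldet}(V^*KV)\le\nu_K(X)-\tfrac12\,\mathbb E\,\|U^\top(Q-X)U\|_F^2.$$
For $i\notin T$, every outcome has $Q_{ii}=x_i$. So $Q-X$ is supported on $T\times T$, and $Q_{T,T}$ is a projection of rank $\sum_{i\in T}x_i$.

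Suppose that this rank is less than $k$. The matrix $U_{T\cdot}^\top X_{T,T}U_{T\cdot}$ has rank $k$, so $\|U^\top(Q-X)U\|_F$ is at least its least positive eigenvalue. That number does not depend on $V$. If instead $\sum_{i\in T}(1-x_i)<k$, argue in the same way with $I-Q$ and $I-X$. ∎

When the fractional components of $x$ all lie on one side of $1/2$, the two conditions on $k$ are complementary.

**Corollary 5.** Let $y$ be optimal for the natural relaxation of an arbitrary instance D-Opt$(A,B,s)$. Let $T$ index its fractional components, and let $k:=\operatorname{rank}(A_{T\cdot})\le m$.

(i) If $\operatorname{fr}(y)\ge k$, then $z_{\rm sub}+c_0=\mathfrak z_{\mathcal N}$. In particular, the natural bound dominates the $\mathcal M$-induced version of every bound in Proposition 2(i), and every mixture of them.

(ii) If $y$ is the unique optimum and $\min\{\sum_{i\in T}y_i,\sum_{i\in T}(1-y_i)\}<k$, then $z_{\rm sub}+c_0<\mathfrak z_{\mathcal N}$.

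*Proof.* For (i), apply Theorem 4(i) at $x=\mathbf e-y$, and use (1) and (2).

For (ii), Carathéodory's theorem lets us restrict to decompositions with at most $n^2+2$ outcomes. The function $V\mapsto\operatorname{ldet}(V^*CV)$ is upper semicontinuous and bounded above on a compact set. Hence $\Psi(C,\cdot)$ is upper semicontinuous, and $z_{\rm sub}$ is attained at some $x$. Equality in (2) would force $x=\mathbf e-y$ and $\Psi(C,\operatorname{Diag}x)=\nu_C(\operatorname{Diag}x)$, contrary to Theorem 4(ii). ∎

In [16, §5.3], NLP-Id was observed to become competitive when the greatest eigenvalues of $C$ cluster. The next result gives a guarantee of this type.

**Corollary 6.** Let $x$ be optimal for the NLP-Id relaxation of MESP$(C,t)$, and let $j:=n-\lfloor\operatorname{fr}(x)\rfloor$. If $\lambda_j(C)>0$, then
$$0\le z_{\text{NLP-Id}}-z_{\rm sub}\le t\log\big(\lambda_1(C)/\lambda_j(C)\big).$$
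In particular, if $\lambda_1(C)$ has multiplicity $\mu_{\max}$ and $\operatorname{fr}(x)\ge n-\mu_{\max}$, then $z_{\rm sub}=z_{\text{NLP-Id}}$.

*Proof.* Write $\lambda_i:=\lambda_i(C)$ and $X:=\operatorname{Diag}x$. Let $K$ have the eigenvectors of $C$ and the eigenvalues $\min\{\lambda_i/\lambda_j,1\}$. Then $\lambda_jK\preceq C\preceq\lambda_1K$ and $\operatorname{rank}(I-K)\le n-j\le\operatorname{fr}(x)$. By Theorem 4(i),
$$\Psi(C,X)\ge\Psi(K,X)+t\log\lambda_j=\nu_K(X)+t\log\lambda_j\ge\nu_{C/\lambda_1}(X)+t\log\lambda_j.\qquad∎$$

## 4 Transferring scaled upper bounds to pure 0/1 D-Opt

The hypothesis of Corollary 5(i) does not by itself rule out a gain from diagonal scaling.

**Example 7.** Let $A$ have rows $(1,0),(0,1),(0,1),(0,1)$, let $B:=(1,0)$, and let $s:=2$. The natural objective is $\log((1+y_1)(2-y_1))$. So $y=\mathbf e/2$ is optimal, $\operatorname{fr}(y)=2=m$, and $z_{\rm sub}+c_0=\log(9/4)$.

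Here $C=(\frac12)\oplus(I_3-\frac13\mathbf e\mathbf e^\top)$. The $\mathcal M$-induced NLP bound with $d=(\frac12,1,1,1)$ and $\gamma=1$ has objective $\log(2^{1-x_1}(1+x_1))$. Its maximum is less than $\log2.13$.

### 4.1 A test for optimal scaling

Convexity in the logarithm of the scaling vector is known for linx and BQP [4], and for the factorization bound [19]. We prove it for $\Psi$ by complex interpolation. For $\delta\in\mathbb C^n$, let $D_\delta:=\operatorname{Diag}(\exp(\delta/2))$.

**Lemma 8.** Let $x\in\mathbb X_t$ and $X:=\operatorname{Diag}x$. The function $h(\delta):=\Psi(D_\delta CD_\delta,X)$ is convex on $\mathbb R^n$. Moreover, $\Psi(D_1CD_2,X)\ge h(\delta)$ whenever $D_1,D_2$ are positive diagonal with $D_1D_2=D_\delta^2$.

*Proof.* Let $\Theta$ be a diagonal unitary matrix. If $V$ is a decomposition of $X$, then so is $\Theta V$. Hence, for every $K$,
$$\Psi(\Theta K\Theta^*,X)=\Psi(K,X)=\Psi(K^*,X). \tag{8}$$
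For $K\succeq0$, the Cauchy–Binet formula and the Cauchy–Schwarz inequality give $|\det(V_1^*KV_2)|^2\le\det(V_1^*KV_1)\det(V_2^*KV_2)$. Taking $V_1=\Theta^*V$ and $V_2=\Theta V$, we get
$$\Psi(\Theta K\Theta,X)\le\Psi(K,X)\quad\text{for }K\succeq0. \tag{9}$$

Fix a decomposition $V$ of $X$. Let $K(\zeta)$ be entire and bounded on vertical strips. Then $u(\zeta):=\mathbb E\log|\det(V^*K(\zeta)V)|$ is subharmonic (or identically $-\infty$), and it is bounded above on such strips. By the three-lines theorem [17, §2.3], $\sup_{\operatorname{Re}\zeta=\tau}u(\zeta)$ is convex in $\tau$.

First take $K(\zeta):=D_{\delta(\zeta)}CD_{\delta(\zeta)}$, with $\delta(\zeta):=(1-\zeta)\delta_0+\zeta\delta_1$. By (9), $u\le h(\delta_0)$ on $\operatorname{Re}\zeta=0$, and $u\le h(\delta_1)$ on $\operatorname{Re}\zeta=1$. So $u(\tau)\le(1-\tau)h(\delta_0)+\tau h(\delta_1)$ for $0<\tau<1$. Taking the supremum over $V$ proves convexity.

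Next take $K(\zeta):=S^\zeta D_\delta CD_\delta S^{-\zeta}$, with $S:=(D_1D_2^{-1})^{1/2}$. Then $K(1)=D_1CD_2=K(-1)^*$. By (8), $u\le\Psi(D_1CD_2,X)$ on both lines $\operatorname{Re}\zeta=\pm1$, and hence at $\zeta=0$. Taking the supremum over $V$ proves the second claim. ∎

**Lemma 9.** Let $V$ be a decomposition of $X=\operatorname{Diag}x$ that attains $\Psi(C,X)>-\infty$. If
$$\operatorname{Re}\operatorname{diag}\mathbb E\big[CV(V^*CV)^{-1}V^*\big]=x, \tag{10}$$
then $z_{\rm scal}\ge\Psi(C,X)$.

*Proof.* Let $h_0(\delta):=\mathbb E\operatorname{ldet}(V^*D_\delta CD_\delta V)$. Then $h_0\le h$ and $h_0(0)=h(0)$. Also, $h_0$ is smooth near $0$, and its gradient at $0$ is the left side of (10). By convexity of $h$, for $0<\tau<1$,
$$h(\delta)-h(0)\ge\frac{h(\tau\delta)-h(0)}\tau\ge\frac{h_0(\tau\delta)-h_0(0)}\tau .$$
Letting $\tau\to0$ gives $h(\delta)-x^\top\delta\ge h(0)$. The second claim of Lemma 8 extends this to all pairs $D_1,D_2$. ∎

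From now on, instances are pure. Then $m\le s$, $U^\top U=I_m$, and $C=FF^\top$, where $(U\ F)$ is real orthogonal. The *leverage scores* are the numbers $1-C_{ii}$. We put
$$\alpha:=m/n,\qquad\beta:=s/n,\qquad\mu:=n-m.$$

**Lemma 10.** Let $m\le t$, and let $y\in(0,1)^n$ be optimal for the natural relaxation. Put $Y:=\operatorname{Diag}y$ and $W:=U^\top YU$. Suppose that a random pair $(O,P')$ in (3) satisfies
$$\mathbb E\,P=Y,\qquad\operatorname{diag}\big(F\,\mathbb E[P']\,F^\top\big)=(1-m/s)\,y. \tag{11}$$
Then $z_{\rm scal}+c_0=\mathfrak z_{\mathcal N}$.

*Proof.* Let $H:=UW^{-1}U^\top$. The gradient of the natural objective at $y$ is $\operatorname{diag}H$. It is a multiple of $\mathbf e$ by optimality, and $y^\top\operatorname{diag}H=m$. So
$$\operatorname{diag}H=(m/s)\,\mathbf e. \tag{12}$$

Choose an isometry $V$ with $VV^*=I-P$. This is a decomposition of $X=\operatorname{Diag}x$, where $x:=\mathbf e-y$. Every outcome has $\operatorname{ldet}(V^*CV)=\operatorname{ldet}W=\nu_C(X)$, so $V$ attains $\Psi(C,X)$.

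From $U^\top(I-P)CV=WU^\top V$ we get $(I-PH)(I-P)CV=CV$. Since $(I-P)CV=V(V^*CV)$, it follows that
$$CV(V^*CV)^{-1}V^*=(I-PH)(I-P)=I-P-PH+PHP.$$
In (3), $PU=GW^{1/2}$, so $PHP=GG^*=P-FP'F^\top$. By (11) and (12), the left side of (10) is
$$\mathbf e-(m/s)y-(1-m/s)y=x.$$
The result follows from Lemma 9, (1) and (2). ∎

### 4.2 Equal leverage scores

**Theorem 11.** If all leverage scores of a pure instance equal $m/n$, then
$$z_{\rm scal}=z_{\rm sub}=\begin{cases}m\log(s/n),& m+s\le n;\\ (n-s)\log(1-m/n),& m+s\ge n.\end{cases}$$
The first value is $\mathfrak z_{\mathcal N}-c_0$. The second is attained by the diagonal and factorization bounds, and it is less than $\mathfrak z_{\mathcal N}-c_0$ when $m+s>n$.

*Proof.* The natural objective has constant gradient at $y=\beta\mathbf e$. So this point is optimal, and $\mathfrak z_{\mathcal N}-c_0=m\log\beta$.

Suppose that $m\le t$. In (3), take $W=\beta I$, let $O$ be Haar distributed, and let $P'$ be uniformly distributed given $O$. Then
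$$\mathbb E\,O=0,\qquad\mathbb E\,OO^*=(m/\mu)I,\qquad\mathbb E\,P'=((s-m)/\mu)I.$$
By (4) and $C_{ii}=\mu/n$, both conditions in (11) hold, so Lemma 10 applies.

Suppose that $m\ge t$. By the arithmetic–geometric mean inequality, $t\log(\operatorname{Tr}(CX)/t)$ is a subspace relaxation, and it is pointwise at least the factorization objective. On diagonal $X$, it equals $t\log(1-\alpha)$, which is also the diagonal bound.

For the matching lower bound, let $O_1\in\mathbb C^{\mu\times t}$ and $O_2\in\mathbb C^{m\times t}$ be independent Haar isometries, and put
$$V:=\sqrt{1-\alpha}\,FO_1+\sqrt\alpha\,UO_2.$$
Then $\mathbb E\,VV^*=(t/n)I$ and $V^*CV=(1-\alpha)I$, so $V$ attains $\Psi(C,(t/n)I)$. Moreover, $\mathbb E[CV(V^*CV)^{-1}V^*]=(t/\mu)C$, whose diagonal is $(t/n)\mathbf e$. So Lemma 9 applies.

Finally, with $p:=t/n<\alpha$,
$$m\log\beta-t\log(1-\alpha)=n\alpha p\sum_{j\ge1}\frac{\alpha^j-p^j}{j+1}\ge\frac{n\alpha p(\alpha-p)}2>0. \tag{13}$$
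∎

Instances with equal leverage scores (equal-norm tight frames) exist for all $m<n$. For $m\ge2$ and $t=m-1$, the optimum $y=\beta\mathbf e$ has $\operatorname{fr}(y)=m-1$, and the factorization bound beats the natural bound. So the threshold in Corollary 5(i) cannot be lowered by one.

**Example 12.** Let the rows of $A$ be unit vectors along the six diagonals of a regular icosahedron, and let $s:=3$. By Theorem 11, $z_{\rm scal}=3\log(1/2)$.

The signed permutations that preserve $C$ act 2-transitively on the indices. By concavity, the BQP relaxation therefore has an optimum at $x=\mathbf e/2$ with $X_{ij}=1/5$ for $i\ne j$. For $\gamma=2$, its value is
$$\operatorname{ldet}\big(\tfrac25C+\tfrac45I\big)-3\log2=3\log(12/25)<z_{\rm scal}.$$
So BQP can beat every scaled subspace relaxation.

### 4.3 Nearly uniform optimal solutions

The equality $z_{\rm scal}+c_0=\mathfrak z_{\mathcal N}$ holds exactly for all nearly uniform optima, with a tolerance that does not depend on $n$.

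**Theorem 13.** For every $\eta>0$, there is $\epsilon>0$ with the following property. Consider a pure instance with $\eta n\le m\le s$ and $m+s\le(1-\eta)n$. If its natural relaxation has an optimal solution $y$ with $\|y-\beta\mathbf e\|_\infty\le\epsilon$, then $z_{\rm scal}+c_0=\mathfrak z_{\mathcal N}$.

*Proof.* Implied constants depend only on $\eta$, matrix errors are in the spectral norm, and $\epsilon$ is small. We have $\eta\le\beta\le1-2\eta$, so $y\in(0,1)^n$. With $Y$ and $W$ as in Lemma 10,
$$W=\beta I+O(\epsilon),\qquad F^\top YF=\beta I+O(\epsilon),\qquad F^\top YU=O(\epsilon).$$

*The target for $\mathbb E\,P'$.* By (12), $C_{ii}=\mu/n+O(\epsilon)$, and $\mu/n\ge(1+\eta)/2$. Row $i$ of $C\circ C$ has sum $C_{ii}$. As in [18] and [16, §3.3.4], $C\circ C$ is therefore diagonally dominant, with margins $C_{ii}(2C_{ii}-1)\ge\eta/4$. So its inverse has $\ell_\infty$ operator norm at most $4/\eta$.

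It follows that the solution of $(C\circ C)b=y$ satisfies $\|b-(s/\mu)\mathbf e\|_\infty=O(\epsilon)$. Put
$$Q:=(1-m/s)F^\top\operatorname{Diag}(b)F,\qquad q:=(s-m)/\mu.$$
Then $\operatorname{diag}(FQF^\top)=(1-m/s)y$, $\operatorname{Tr}Q=s-m$, and $Q=qI+O(q\epsilon)$.

By (4) and Lemma 10, it suffices to find a random pair $(O,P')$ with
$$\mathbb E\,O=R,\qquad\mathbb E\,O(I-W)O^*=F^\top YF-Q,\qquad\mathbb E\,P'=Q, \tag{14}$$
where $R:=F^\top YU\,W^{-1/2}(I-W)^{-1/2}=O(\epsilon)$. We mix three distributions, with weights $\theta_1:=\epsilon^{2/3}$, $\theta_2:=\epsilon^{1/3}$ and $\theta_3:=1-\theta_1-\theta_2$.

*The first equation.* The matrix $R/\theta_1$ has norm at most 1. Replacing each singular value $\sigma$ by $\sigma\pm\mathrm i\sqrt{1-\sigma^2}$ writes it as the average of two isometries. These form the first distribution of $O$. The other two distributions will have mean zero.

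*The second equation.* Let $\Phi_j$ be the mean of $O(I-W)O^*$ under distribution $j$. The third distribution is Haar, so $\Phi_3=\phi I$, where
$$\phi:=\operatorname{Tr}(I-W)/\mu=(1-\beta)m/\mu+O(\epsilon).$$
Since $\eta\le m/\mu\le1-\eta$, we have $\eta^2\le\phi\le\lambda_m(I-W)-\eta^2$.

The matrix $F^\top YF-Q$ has trace $\operatorname{Tr}(I-W)$ and equals $\phi I+O(\epsilon)$. So the second equation in (14) prescribes a Hermitian $\Phi_2=\phi I+O(\epsilon^{1/3})$ with the same trace. Its eigenvalues lie in $[0,\lambda_m(I-W)]$, so they are majorized by those of $(I-W)\oplus0$. Hence $\Phi_2$ is a convex combination of matrices $O(I-W)O^*$. Giving these $O$ a random sign produces the second distribution.

*The third equation.* If $s=m$, then $P'=Q=0$. Otherwise, put $r:=n-2m$ and $\kappa:=(s-m)/r$. Then $r\ge\max\{2,\eta n\}$ and $q\le\kappa\le1-\eta$. Let $J:=I-OO^*$, a projection of rank $r$.

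Under the first two distributions, take $P'$ uniformly distributed given $O$. Its conditional mean is $\kappa J$, so its means $Q_1,Q_2$ have norm at most $\kappa$.

Under the third distribution, fix a traceless Hermitian $Z$ with $\|Z\|\le\eta/2$, and give $P'$ the conditional mean
$$\kappa\,(J+L_J(Z)),\qquad L_J(Z):=JZJ-\frac{\operatorname{Tr}(JZ)}rJ.$$
This is possible because that matrix is supported on the range of $J$, has eigenvalues in $[0,1]$, and has trace $s-m$.

On the $(\mu^2-1)$-dimensional space of traceless Hermitian matrices, $L_J$ is an orthogonal projection of rank $r^2-1$. Its mean is self-adjoint and commutes with unitary conjugation, which acts irreducibly on this space. So
$$\mathbb E\,L_J(Z)=cZ,\qquad c:=\frac{r^2-1}{\mu^2-1}\ge\tfrac34\eta^2 .$$
The third equation in (14) becomes
$$\theta_3\kappa c\,Z=(Q-qI)-\theta_1(Q_1-qI)-\theta_2(Q_2-qI).$$
The right side is traceless and has norm $O(\kappa\epsilon^{1/3})$. So $\|Z\|=O(\epsilon^{1/3})\le\eta/2$, as required. ∎

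The hypotheses of Theorem 13 imply the condition $C_{ii}>1/2$, under which [16] shows that NLP-Tr reduces to NLP-Id. Under these stronger hypotheses, no diagonal scaling of any subspace relaxation improves on NLP-Id.

### 4.4 Gaussian instances

We now let $A$ have independent standard normal entries, as in [16, §5.2]. Fix $\eta>0$, and let $n\to\infty$ with
$$\eta n\le m\le s\le(1-\eta)n. \tag{15}$$
Implied constants depend only on $\eta$.

**Lemma 14.** Under (15), with probability tending to 1, the natural relaxation has an optimal solution $y$ with $\|y-\beta\mathbf e\|_\infty=O(n^{-1/2}\log n)$, and $\mathfrak z_{\mathcal N}$ exceeds the optimal 0/1 value by $\Omega(n)$.

*Proof.* Let $\Pi:=UU^\top$. For a fixed unit vector $v$, the quantity $v^\top\Pi v$ has the Beta$(m/2,\mu/2)$ distribution, which is sub-Gaussian with variance parameter $O(1/n)$ [13]. Apply this to all $\mathbf e_i$ and $(\mathbf e_i+\mathbf e_j)/\sqrt2$. With probability tending to 1,
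$$\max_{i,j}|(\Pi-\alpha I)_{ij}|=O\big(\sqrt{\log n/n}\big). \tag{16}$$

By [6, Thm. 2.1], applied to the kernel $u\mapsto u^2$,
$$\big\|m^{-2}(AA^\top)\circ(AA^\top)-I-m^{-1}\mathbf e\mathbf e^\top\big\|\to0\quad\text{in probability.}$$
Also, $\|A\|\le3\sqrt n$ with probability tending to 1 [5], and $\Pi\succeq AA^\top/\|A\|^2$. By the Schur product theorem, we may assume that $\Pi\circ\Pi\succeq cI$, with $c:=\eta^2/162$.

Let $f(y):=\operatorname{ldet}(U^\top\operatorname{Diag}(y)U)$. Its gradient is $\operatorname{diag}H$ and its Hessian is $-H\circ H$, where $H:=U(U^\top\operatorname{Diag}(y)U)^{-1}U^\top\succeq\Pi$. So, by (16), whenever $\beta\mathbf e+u\in\mathbb X_s$,
$$f(\beta\mathbf e+u)\le f(\beta\mathbf e)+O\big(\sqrt{\log n}\big)\|u\|_2-\tfrac c2\|u\|_2^2. \tag{17}$$
At 0/1 points, $\|u\|_2^2=n\beta(1-\beta)$. This proves the second claim.

For the first claim, fix a small constant $\rho\le\eta/2$. Let $y=\beta\mathbf e+u$ maximize $f$ subject to $\mathbf e^\top u=0$ and $\|u\|_\infty\le\rho$. By (17), $\|u\|_2=O(\sqrt{\log n})$. With $E:=U^\top\operatorname{Diag}(u)U$, we have
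$$(\beta I+E)^{-1}=\beta^{-1}I-\beta^{-2}E+\beta^{-2}E(\beta I+E)^{-1}E.$$
Therefore
$$\textstyle H_{ii}=\beta^{-1}\Pi_{ii}-\beta^{-2}\sum_j\Pi_{ij}^2u_j+O\big(\sum_j\Pi_{ij}^2u_j^2\big).$$
The terms with $j\ne i$ contribute $O(\max_{j\ne i}|\Pi_{ij}|\,\|u\|_2)$, so
$$H_{ii}=\alpha/\beta-(\alpha/\beta)^2u_i+O(u_i^2)+O(n^{-1/2}\log n).$$

Suppose that $u\ne0$, and let $u_i$ and $u_j$ be its greatest and least components. Moving weight from $i$ to $j$ is feasible, so $H_{jj}\le H_{ii}$. Hence
$$\|u\|_\infty\le u_i-u_j=O(\rho\|u\|_\infty)+O(n^{-1/2}\log n).$$
For $\rho$ small enough, this gives $\|u\|_\infty=O(n^{-1/2}\log n)$. The constraint $\|u\|_\infty\le\rho$ is then inactive, and by concavity $y$ is optimal on $\mathbb X_s$. ∎

**Theorem 15.** For pure Gaussian instances satisfying (15), the following hold with probability tending to 1.

(i) If $m+s\le(1-\eta)n$, then $z_{\rm scal}+c_0=\mathfrak z_{\mathcal N}$. So no $\mathcal M$-induced scaled subspace relaxation, and no mixture of them, improves on the natural bound, although its integrality gap is $\Omega(n)$.

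(ii) If $m+s\ge(1+\eta)n$, then the $\mathcal M$-induced diagonal and factorization bounds are both less than the natural bound by $\Omega(n)$.

*Proof.* Part (i) follows from Lemma 14 and Theorem 13.

For (ii), both MESP bounds are at most $t\log\max_iC_{ii}$. By (16), this equals $t\log(1-\alpha)+O(\sqrt{n\log n})$. On the other hand, $\mathfrak z_{\mathcal N}-c_0\ge m\log\beta$. By (13), the difference is at least $\eta^3n/2-O(\sqrt{n\log n})$. ∎

**Remark 16.** Theorem 15 is asymptotic and makes no claim about the sizes tested in [16]. In contrast, the condition of Corollary 5(i) can be checked on any instance or branch-and-bound subproblem once the natural relaxation is solved. Our lower bounds do not cover BQP, general masks (see [7]), or the values of $\gamma$ between $1/\lambda_1(C)$ and $1/\lambda_n(C)$ explored for NLP-Id in [1]. We also do not claim that $\Psi$ can be evaluated efficiently in general. The standard facts on majorization and optimality conditions used above are in [14] and [8], respectively.
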